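# Regularized Regression Selects Sensitive Parameters: Rank-Revealing Properties of the Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

In system identification, the parameters that survive $L_1$-regularization toward typical values are often read as the sensitive parameters of the model. Oracle theory does not justify this reading, since it only identifies which parameters differ from their typical values. We ask what is selected when all $p$ parameters differ. We answer this for an arbitrary sensitivity matrix, with random deviations and slightly randomized penalty weights. First, at a fixed regularization level, the selected columns reproduce the leading singular values of the matrix, and the residual reproduces the trailing ones, within a factor $O(p\log p)$. The order $p$ cannot be improved. Second, a polynomial factor holds along the whole regularization path above the noise level, and hence when the level is tuned to keep a prescribed number of parameters. Neither bound depends on the condition number. Third, with exactly equal weights there is no such bound, even for three parameters. For nonlinear regression, we prove a finite-sample bound on the observed information of the selected parameters and an asymptotic version of the path result.

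## 1 Introduction

Mechanistic models often have more parameters than the data can determine, and the eigenvalues of their Fisher information matrices can span many orders of magnitude [2]. A common remedy is to estimate a few parameters and hold the others at typical values.

Yoon et al. [1] make this choice by applying the Lasso [3] to the deviation $\beta=\theta-\bar\theta$ from typical values $\bar\theta$. Up to the scaling of $\lambda$, they minimize

$$\tfrac12\|y-f(X;\bar\theta+\beta)\|^2+\lambda\sum_{j=1}^p w_j|\beta_j| \tag{1.1}$$

with all $w_j=1$. In a head-neck model they tune the regularization until five of twelve parameters remain, and they call these the sensitive parameters. They report that the selection resembles that of Ramadan et al. [4], who worked with the Fisher information matrix.

The oracle theorem of [1], like other support recovery results [10], assumes that some true deviations are exactly zero. A human subject may well differ from the typical values in every parameter. Is there then any reason for the selected parameters to be sensitive?

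To make the question precise, let $J\in\mathbb R^{n\times p}$ be the Jacobian of $f$ at $\bar\theta$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be its singular values, continued by zeros. For a set $S$ of $k$ parameters, let $J_S$ be the corresponding columns and $P_S$ the orthogonal projection onto their span. The set is *rank-revealing with factor* $t$ if

$$\sigma_m(J_S)\ge\sigma_m/t\quad(m\le k),\qquad \sigma_m\big((I-P_S)J\big)\le t\,\sigma_{k+m}\quad(m\ge1). \tag{1.2}$$

The first condition says that the selected parameters are jointly well determined. The second says that they can compensate for errors in the others. No set can do better than $t=1$.

Gu and Eisenstat [5] obtained $t=O(\sqrt{1+k(p-k)})$ by exchanging columns to increase a determinant; see [6] for a recent account. Pearce et al. [7] advocated this criterion for identifiability analysis. For three standard selection rules based on Fisher eigenvectors, their bounds are exponential. Determinantal sampling also gives well-conditioned subsets [8]. Gautier et al. [9] sampled bases according to their volume using a linear program whose right-hand side has a distribution designed for that purpose.

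The Lasso contains no such design. Its selected columns are generically independent [11], but to our knowledge no bound of the form (1.2) has been proved for it. The smoothed analysis of [13] perturbs $J$ itself, which removes the small singular values of interest here.

This paper makes three contributions. First, we prove that the Lasso with randomized weights, a device due to Meinshausen and Bühlmann [12], is rank-revealing for every $J$, both at a fixed $\lambda$ and along the path. Next, we show that the fixed-$\lambda$ factor is optimal up to a logarithm and that the randomization cannot be dropped. These results are in Section 2. Finally, Section 3 treats the nonlinear criterion (1.1).

## 2 Rank-Revealing Properties

We begin with the linearized model $y=J\delta+\epsilon$, where $\delta$ is the true deviation. The criterion becomes

$$\tfrac12\|y-J\beta\|^2+\lambda\sum_{j=1}^pw_j|\beta_j|. \tag{2.1}$$

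The matrix $J$ has $p\ge2$ columns and any shape, rank and column lengths. We take $\delta$, $w$ and $\epsilon$ to be independent, and make the following assumptions.

**Assumption 1** (Deviations). The $\delta_j$ are independent and lie in $[-1,1]$. Their densities $\varphi_j$ are absolutely continuous on $\mathbb R$. The scores $\psi_j=\varphi_j'(\delta_j)/\varphi_j(\delta_j)$ satisfy $\mathbb E\psi_j^2\le L^2$.

**Assumption 2** (Weights). The $w_j$ are independent and lie in $[1,2]$. Their densities $\rho_j$ are absolutely continuous on $\mathbb R$. The scores $\xi_j=\rho_j'(w_j)/\rho_j(w_j)$ satisfy $\mathbb E\max_j\xi_j^2\le K^2$.

**Remark 1.** The bound $|\delta_j|\le1$ holds under the min-max normalization of [1]. The density $\cos^2(\pi x/2)$ on $[-1,1]$ has $L=\pi$. The deviations need not be centered.

The weights are chosen by the analyst. For $0<\eta\le1$ and $m=\lceil\log p\rceil$, take $\rho_j(x)\propto\sin^{2m}(\pi(x-1)/\eta)$ on $[1,1+\eta]$. Then $\mathbb E\xi_j^{2m}=(2\pi m/\eta)^{2m}$, so $K=11\lceil\log p\rceil/\eta$ is admissible.

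We always have $K\ge2$ and $L\ge1$, because the total variation of a density is at least twice its maximum.

Throughout this section we condition on $\epsilon$. Let $P$ be the projection onto the range of $J$, and put

$$\lambda_0=\|P\epsilon\|^2/p,\qquad M=3KLp.$$

For centered uncorrelated errors of variance $\sigma_\epsilon^2$, the mean of $\lambda_0$ is at most $\sigma_\epsilon^2$. Almost surely, (2.1) has a unique minimizer for every $\lambda>0$, and its support $S(\lambda)$ indexes independent columns (Lemma 2 in Appendix A).

For a set $S$ with independent columns, define

$$H=(J_S^TJ_S)^{-1},\qquad A=HJ_S^TJ_{S^c},\qquad R=J_{S^c}^T(I-P_S)J_{S^c},$$

$$\gamma(S)^2=1+\sum_{i\in S,\ j\notin S}\big(A_{ij}^2+H_{ii}R_{jj}\big).$$

Entries are indexed by parameters and are zero when an index is out of range. The entry $H_{ii}$ is the variance factor of a selected parameter, and $R_{jj}$ is the uncompensated sensitivity of a fixed one. The summand is the factor by which $\det(J_S^TJ_S)$ changes when $i$ is exchanged for $j$ [5].

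**Lemma 1** (after Gu and Eisenstat [5]). *The set $S$ satisfies (1.2) with $t=\gamma(S)$.*

Our first theorem shows that $\lambda$ acts as a threshold on sensitivity.

**Theorem 1.** *Let Assumptions 1 and 2 hold. For every $J$ and every positive $\lambda\ge\lambda_0$, the set $S=S(\lambda)$ satisfies*

1. $\mathbb E[\operatorname{tr}H\mid\delta]\le\frac52Kp/\lambda$;
2. $\mathbb E[R_{jj}\mid w]\le2L\lambda$ *for every $j$;*
3. $\mathbb E\,\gamma(S)^2\le M^2$.

*In particular, with probability at least $1-\alpha$, the set $S$ is rank-revealing with factor $3KLp/\sqrt\alpha$.*

In [1], $\lambda$ is chosen from the data so that exactly $k$ parameters remain. The next theorem covers every such choice above the noise level.

**Theorem 2.** *Let Assumptions 1 and 2 hold. For every $J$, every $1\le k\le\operatorname{rank}J$ and every $t\ge2$,*

$$\mathbb P\big(\exists\text{ positive }\lambda\ge\lambda_0:\ |S(\lambda)|=k,\ \gamma(S(\lambda))\ge t\big)\le25M^2\sqrt p\;\frac{\log t}{t}. \tag{2.2}$$

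Thus, with probability at least $1-\alpha$, every $k$-element set on this part of the path is rank-revealing with factor

$$O\big(K^2L^2p^{5/2}\alpha^{-1}\log(M/\alpha)\big).$$

By a union bound, the same holds for all $k$ at once with $p^{7/2}$ in place of $p^{5/2}$.

Some condition on $\delta$ is clearly needed: for $J=\operatorname{diag}(1,h)$ with $h$ small, $\delta=(0,1)$ and no noise, only the insensitive parameter is ever selected. It is less obvious that the weights matter.

**Proposition 1.** *Let $0<2h\le a<1$, $\epsilon=0$, $w\in[1,1+h^2]^3$, and*

$$J=\begin{pmatrix}1&1&0\\h&-h&0\\0&0&a\end{pmatrix}.$$

*Suppose that $\delta\in[-1,1]^3$ and that $\delta_1,\delta_2$ have the same sign and magnitudes at least $a^2$. Then $\{1,2\}$ occurs on the path, and no other two-element set does. For this set, each condition in (1.2) requires $t\ge a/(\sqrt2h)$.*

For symmetric deviations and small $a$, the hypothesis has probability close to $1/2$. Letting $h\to0$ shows that equal weights admit no bound at all. Taking $h=\sqrt\eta$ shows that weights in $[1,1+\eta]$ cost a factor of order at least $\eta^{-1/2}$.

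The last result of this section shows that the order $p$ in Theorem 1 is attained.

**Proposition 2.** *Let Assumptions 1 and 2 hold, with $p=2k$ and $\epsilon=0$. Let $J$ be a $k\times p$ standard Gaussian matrix independent of $(\delta,w)$, and let $S$ be the support for all sufficiently small $\lambda$. Then $|S|=k$ almost surely, and $\sigma_k(J_S)/\sigma_k=O_{\mathbb P}(1/p)$.*

Appendix A proves Lemma 1. Appendices B and C prove the two theorems, and Appendix D proves the two propositions.

## 3 Application to Nonlinear Regression

### 3.1 Finite samples

The first part of Theorem 1 has an exact nonlinear counterpart, which needs no assumption on how the data arose.

**Theorem 3.** *Fix $y$ and $\lambda>0$. Let $f$ be twice continuously differentiable, and let Assumption 2 hold. Let $\hat\beta$ be a measurable global minimizer of (1.1) over a fixed closed box in $[-1,1]^p$. Let $S$ be the set of coordinates of $\hat\beta$ that are neither zero nor at a bound, and let $\mathcal I$ be the Hessian of $\frac12\|y-f\|^2$ at $\hat\beta$. Then $\mathcal I_{SS}$ is almost surely positive definite, and*

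$$\mathbb E\operatorname{tr}\big((\mathcal I_{SS})^{-1}\big)\le Kp/\lambda .$$

This is a quantitative form of the generic nondegeneracy of minimizers [17].

### 3.2 Small deviations

For the two-sided statement we use conditions of the type imposed in [1].

**Assumption 3** (Nonlinear function). Each $f(x_\ell;\cdot)$ is twice continuously differentiable on a fixed ball $U$ around $\bar\theta$, and

$$\sum_{\ell\le n}\sup_U\|\nabla^2f(x_\ell;\cdot)\|^2=O(n).$$

The Jacobian $J_n$ at $\bar\theta$ satisfies $J_n^TJ_n/n\to\Gamma$, with $\Gamma$ positive definite. The errors are i.i.d., centered, of finite variance, and independent of $(\delta,w)$.

**Theorem 4.** *Let Assumptions 1–3 hold. Let the true parameter be $\bar\theta+\tau_n\delta$, where $\tau_n\downarrow0$ and $n\tau_n^2\to\infty$. Fix $C>2p$, $1\le k\le p$ and $t\ge2$. Consider the event that, for some $\lambda\ge0$, some stationary point of (1.1) with $\|\beta\|_1\le C\tau_n$ has a $k$-element support $S$ with $\gamma(S)\ge t$, where $\gamma$ is computed from $J_n$. The upper limit of its probability is at most the right-hand side of (2.2).*

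The proofs are in Appendices E and F.

## 4 Discussion

The results explain why a subset chosen on one subject can serve other subjects. Suppose that $S$ is refitted by least squares on new data from the linearized model, with any deviation $\delta'$. By (1.2), the total parameter variance and the lack of fit satisfy

$$\sigma_\epsilon^2\operatorname{tr}H\le\gamma(S)^2\sigma_\epsilon^2\sum_{m\le k}\sigma_m^{-2},\qquad \|(I-P_S)J\delta'\|\le\gamma(S)\,\sigma_{k+1}\|\delta'\|.$$

For a rapidly decaying spectrum, the variance therefore falls sharply while the fit changes little. This is the pattern observed in [1].

When $k$ and $p-k$ are both proportional to $p$, Theorem 1 is within a factor $O(\log p)$ of the guarantee in [5], for fixed $L$, $\eta$ and $\alpha$. The reason is the identity (B.3): the exchange factor of [5] is, up to the factor $-\lambda$, a Jacobian determinant of the Lasso solution with respect to one deviation and one weight. A Jacobian determinant is a divergence, so its mean can be bounded by integration by parts, whatever the conditioning of $J$.

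Integration by parts in the response is familiar from the degrees of freedom of the Lasso [14]. The crossing argument for Theorem 2 is related to analyses of the simplex method with perturbed right-hand sides [15, 16]. The linearization for Theorem 4 is in the spirit of [18].

The results have limits. The bounds hold for the worst $J$ and are numerically conservative for a twelve-parameter model. We do not know the best exponent in Theorem 2. The limiting bound in Theorem 4 is independent of $\Gamma$, but the sample size needed to approach it may depend on $\Gamma$.

## 5 Conclusions

When all parameters vary randomly about their typical values, $L_1$-regularization with slightly randomized weights selects a rank-revealing subset for every sensitivity matrix. This remains true when the regularization is tuned to keep a prescribed number of parameters. Equal weights can instead select two nearly redundant parameters, so the randomization is worth its negligible cost.

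## Appendix A. Proof of Lemma 1 and the structure of the path

**Proof of Lemma 1.** We follow [5]. After a column permutation and an orthogonal transformation, $J$ becomes

$$T=\begin{pmatrix}T_1&T_1A\\0&T_2\end{pmatrix},$$

where $T_1$ and $T_2$ have the nonzero singular values of $J_S$ and $(I-P_S)J$, respectively. Put $a=\|T_2\|\|T_1^{-1}\|$, so that $a^2\le\operatorname{tr}H\operatorname{tr}R$. If $a=0$, the permuted matrix is $J_S[I,A]$ and the claim follows. Otherwise,

$$T=\begin{pmatrix}T_1&0\\0&T_2/a\end{pmatrix}\begin{pmatrix}I&A\\0&aI\end{pmatrix},\qquad \begin{pmatrix}aT_1&0\\0&T_2\end{pmatrix}=T\begin{pmatrix}aI&-A\\0&I\end{pmatrix}.$$

In each block diagonal matrix, the first block carries the $k$ largest singular values. Both right-hand factors have squared norm at most $1+\|A\|^2+a^2\le\gamma(S)^2$. This gives (1.2). ∎

Next we describe the path. For a minimizer $\beta$ of (2.1), put $r=Py-J\beta$ and $c=J^Tr$. The optimality conditions are $|c_j|\le\lambda w_j$, with $c_j=\lambda w_j\operatorname{sgn}\beta_j$ when $\beta_j\ne0$. Comparing $\beta$ with $\delta$ gives, for $\lambda\ge\lambda_0$,

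$$\tfrac12\|r\|^2+\lambda\|\beta\|_1\le\tfrac12\|P\epsilon\|^2+2p\lambda\le\tfrac52p\lambda. \tag{A.1}$$

A *pattern* is a set $S$ with independent columns, together with signs $s\in\{\pm1\}^S$. Put $b=(w_is_i)_{i\in S}$ and $d_j=J_j^T(I-P_S)y$. The *candidate* of the pattern is zero off $S$ and has

$$\beta_S(\lambda)=H(J_S^Ty-\lambda b),\qquad c_j(\lambda)=d_j+\lambda(A^Tb)_j\quad(j\notin S). \tag{A.2}$$

It is a minimizer whenever

$$s_i\beta_i(\lambda)\ge0\quad(i\in S),\qquad \lambda w_j\pm c_j(\lambda)\ge0\quad(j\notin S). \tag{A.3}$$

The *cell* of the pattern is the open interval of $\lambda>0$ on which all these constraints are strict. We use two properties of (A.2) repeatedly.

- **(P1)** It does not involve $w_j$ for $j\notin S$.
- **(P2)** For $i\in S$, it involves $\delta_i$ only through an additive term $\delta_i$ in $\beta_i$.

**Lemma 2.** *Almost surely, the following hold for all $\lambda>0$, where $E(\lambda)=\{j:|c_j|=\lambda w_j\}$.*

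1. *The columns in $E(\lambda)$ are independent, and the minimizer is unique.*
2. *The point $\lambda$ lies in the closure of the cell of the minimizer's pattern.*
3. *The set $E(\lambda)\setminus S(\lambda)$ has at most one element, and $E(\lambda)$ is itself a support on the path.*

*Moreover, at a prescribed $\lambda>0$, almost surely no constraint of any pattern vanishes.*

**Proof.** All minimizers have the same fit, hence the same $c$, and are supported in $E(\lambda)$; compare [11]. For each dependent set $E$, fix a nonzero null vector $v$ of $J_E$. If $E(\lambda)=E$, then $v^Tc_E=0$ gives $\sum_j\pm v_jw_j=0$ for some signs. This has probability zero, which proves (1). Uniqueness also makes the minimizer continuous in $\lambda$.

Fix a pattern and condition on $y$ and $w_S$. By (P1), each function $\lambda w_j\pm c_j(\lambda)$ almost surely has nonzero slope. If $d_j=0$, it has no positive root. Otherwise its root has a continuous distribution, and roots for different $j$ are independent. The two functions for the same $j$ have a positive sum. Hence, almost surely, at most one of all these functions vanishes at any $\lambda>0$, and none vanishes at a prescribed $\lambda$. By (P2), neither does any $\beta_i$ at a prescribed $\lambda$.

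If no constraint of the minimizer's pattern vanishes at $\lambda$, then (2) and (3) are immediate. If one vanishes, it changes sign there. On one side all constraints are strict, which proves (2). On the other side the candidate is infeasible. By continuity, the support on that side lies between $S(\lambda)$ and $E(\lambda)$, with unchanged signs on $S(\lambda)$. It therefore equals $E(\lambda)$. ∎

## Appendix B. Proof of Theorem 1

First suppose that $J$ has full column rank. By strong convexity, $\beta$ and $c$ are Lipschitz functions of $(\delta,w)$. By Lemma 2, the pattern is almost surely locally constant. Differentiating (A.2), and using $c_j=\lambda w_js_j$ on $S$, gives for $i\ne j$

$$\frac{\partial|\beta_i|}{\partial w_i}=-\lambda H_{ii},\qquad \frac{\partial c_j}{\partial\delta_j}=R_{jj},\qquad \frac{\partial|\beta_i|}{\partial\delta_j}=s_iA_{ij},\qquad \frac{\partial c_j}{\partial w_i}=\lambda s_iA_{ij}, \tag{B.1}$$

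where $s_i=0$ off $S$.

**Proof of (1) and (2).** Integration by parts gives

$$\lambda\,\mathbb E[H_{ii}\mid\delta]=\mathbb E[\xi_i|\beta_i|\mid\delta],\qquad \mathbb E[R_{jj}\mid w]=-\mathbb E[\psi_jc_j\mid w].$$

By (A.1), $\sum_i\xi_i|\beta_i|\le\frac52p\max_i|\xi_i|$. Also $|c_j|\le2\lambda$. Both claims follow.

**Proof of (3).** Fix $i\ne j$ and condition on all variables except $x=\delta_j$ and $z=w_i$. For bounded Lipschitz functions $u,v$ of $(x,z)$,

$$\mathbb E[u_xv_z-u_zv_x]=-\mathbb E[u(\psi_jv_z-\xi_iv_x)]. \tag{B.2}$$

For smooth $v$, this follows by integrating the identity $u_xv_z-u_zv_x=(uv_z)_x-(uv_x)_z$ by parts. In general, extend $v$ to a Lipschitz function on $\mathbb R^2$ and mollify it. The gradients stay bounded and converge almost everywhere, so (B.2) passes to the limit.

Take $u=c_j$ and $v=|\beta_i|$. By (B.1),

$$u_xv_z-u_zv_x=-\lambda\big(A_{ij}^2+H_{ii}R_{jj}\big). \tag{B.3}$$

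Let $D_{ij}=\mathbb E[A_{ij}^2+H_{ii}R_{jj}]$, which is finite because there are finitely many supports. Then

$$\begin{aligned}D_{ij}&=-\lambda^{-1}\mathbb E\big[c_j(\psi_j\lambda H_{ii}+\xi_is_iA_{ij})\big]\\&\le2\,\mathbb E[|\psi_j|\lambda H_{ii}]+2\,\mathbb E|\xi_iA_{ij}|\\&\le2\,\mathbb E[|\psi_j|\lambda H_{ii}]+2K^2+\tfrac12D_{ij}.\end{aligned}$$

We rearrange, sum over $i\neq j$, and apply (1) conditionally on $\delta$:

$$\mathbb E\gamma(S)^2\le1+4K^2p(p-1)+10KLp^2\le9K^2L^2p^2.$$

The last step uses $K\ge2$ and $L\ge1$.

**General $J$.** Append the rows $hI$ to $J$, and use the noise vector $(P\epsilon,0)$. The new matrix has full column rank, and $\lambda_0$ does not increase. Almost surely, the pattern of the original minimizer satisfies (A.3) strictly. It therefore remains the optimal pattern for small $h$, and its matrices $H,A,R$ converge as $h\to0$. Fatou's lemma gives (1)–(3).

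The final assertion of the theorem follows from Markov's inequality and Lemma 1. ∎

## Appendix C. Proof of Theorem 2

We may assume $t\ge M$, since otherwise the bound exceeds one. Let $\mathcal B$ be the family of $k$-element sets with independent columns and $\gamma\ge t$. Let $q$ be the probability in (2.2).

**Step 1: crossings.** On the event in (2.2), Lemma 2 gives a pattern with $S\in\mathcal B$ whose cell is nonempty and has closure meeting $[\lambda_0,\infty)$. The cell is bounded, because the minimizer is zero for large $\lambda$. At its upper endpoint, all constraints (A.3) hold and one vanishes. We bound the probability of this for each pattern and each constraint.

Consider a constraint of an index $j\notin S$, and condition on everything except $w_j$. By (P1), the constraint vanishes when $w_j=g(\lambda)$, where $g(\lambda)=\pm c_j(\lambda)/\lambda$ does not depend on $w_j$ and $|g'(\lambda)|=|d_j|/\lambda^2$. Let $\Lambda$ be the set of positive $\lambda\ge\lambda_0$ at which $g>0$ and the constraints of all other indices hold. This set does not depend on $w_j$ either. Since $\rho_j(g)\le\int_g^\infty|\rho_j'|$,

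$$\mathbb P\big(w_j\in g(\Lambda)\big)\le\int_\Lambda\rho_j(g)|g'|\,d\lambda\le\int_\Lambda\mathbb E\big[|\xi_j|\mathbf 1\{w_j>g(\lambda)\}\big]\frac{|d_j|}{\lambda^2}\,d\lambda.$$

If $\lambda\in\Lambda$ and $w_j>g(\lambda)$, then all constraints hold at $\lambda$. The two signs for $j$ give disjoint sets $\Lambda$.

Now consider the constraint of an index $i\in S$, and condition on everything except $\delta_i$. By (P2), $\beta_i(\lambda)=\delta_i-g(\lambda)$ with $g'=(Hb)_i$, and neither $g$ nor the other constraints depend on $\delta_i$. The same argument applies, using

$$\varphi_i(g)\le\mathbb E\big[|\psi_i|\mathbf 1\{s_i(\delta_i-g)>0\}\big].$$

At a fixed $\lambda$, almost surely only the minimizer's pattern satisfies all its constraints. Summing over patterns and constraints therefore gives

$$q\le\int_{\lambda_0}^\infty\mathbb E\Big[\mathbf 1\{S(\lambda)\in\mathcal B\}\Big(\sum_{j\notin S}\frac{|\xi_jd_j|}{\lambda}+\sum_{i\in S}\lambda|\psi_i(Hb)_i|\Big)\Big]\frac{d\lambda}{\lambda}. \tag{C.1}$$

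**Step 2: the integrand.** We have $d_j=J_j^T(I-P_S)r$ and $\lambda Hb=HJ_S^Tr$. Hence

$$|d_j|\le\sqrt{R_{jj}}\,\|r\|,\qquad \lambda|(Hb)_i|\le\sqrt{H_{ii}}\,\|r\|.$$

The two sums in (C.1) together are thus at most $YZ$, where

$$Y=\|r\|/\sqrt\lambda,\qquad Z=\|\xi\|\sqrt{\operatorname{tr}R/\lambda}+\|\psi\|\sqrt{\lambda\operatorname{tr}H}.$$

The conditional bounds in Theorem 1 give

$$(\mathbb EZ^2)^{1/2}\le p\sqrt{2K^2L}+p\sqrt{\tfrac52KL^2}\le M.$$

Put $\pi(\lambda)=\mathbb P(S(\lambda)\in\mathcal B)$. For any deterministic bound $Y\le\bar Y(\lambda)$, the Cauchy–Schwarz inequality yields

$$q\le M\int_{\lambda_0}^\infty\bar Y(\lambda)\sqrt{\pi(\lambda)}\,\frac{d\lambda}{\lambda}. \tag{C.2}$$

We always have $Y\le\sqrt{5p}$ by (A.1), and $\sqrt{\pi(\lambda)}\le M/t$ by Theorem 1. We will also use

$$\int_0^\infty\min(1,te^{-u/2})\,du=2(1+\log t). \tag{C.3}$$

**Step 3: $\lambda$ outside $[\sigma_{k+1}^2,\sigma_k^2]$.** If $|S|=k$, then $\operatorname{tr}H\ge\sigma_k^{-2}$ by interlacing, and $\operatorname{tr}R\ge\sigma_{k+1}^2$ by the Eckart–Young theorem. Let $u$ be the distance from $\lambda$ to the interval on the logarithmic scale. Markov's inequality and parts (1) and (2) of Theorem 1 give $\pi(\lambda)\le M^2e^{-u}$. By (C.3), each of the two outer ranges contributes at most

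$$2\sqrt{5p}\,(M^2/t)(1+\log t)$$

to (C.2).

**Step 4: $\lambda$ inside the interval.** Let $\Pi$ project onto the first $k$ left singular vectors of $J$. Then

$$\|\Pi r\|\le\|c\|/\sigma_k\le2\lambda\sqrt p/\sigma_k.$$

Also $r=J(\delta-\beta)+P\epsilon$ and $\|\delta-\beta\|\le\frac72p$, so

$$\|(I-\Pi)r\|\le\tfrac72p\,\sigma_{k+1}+\sqrt{p\lambda_0}.$$

Since $\frac72p\le t\sqrt{5p}$, we may take

$$\bar Y=\frac{2\sqrt{p\lambda}}{\sigma_k}+\sqrt{5p}\,\min\Big(1,\frac{t\sigma_{k+1}}{\sqrt\lambda}\Big)+\sqrt{\frac{p\lambda_0}{\lambda}}.$$

Over the part of the interval above $\lambda_0$, the integrals of these terms against $d\lambda/\lambda$ are at most $4\sqrt p$, $2\sqrt{5p}(1+\log t)$ and $2\sqrt p$. In particular, the length of the spectral gap does not enter.

Adding the three ranges and using $t\ge6$, we obtain

$$q\le\frac{M^2\sqrt p}{t}\big(6+6\sqrt5(1+\log t)\big)\le25M^2\sqrt p\,\frac{\log t}{t}.\qquad∎$$

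## Appendix D. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** The problem separates into the first two coordinates and the third. The third is nonzero only if $\lambda w_3<a^2|\delta_3|$, and hence only if $\lambda<a^2$.

By symmetry, assume $\delta_1,\delta_2\ge a^2$. The candidate for the first two coordinates with positive signs is

$$\binom{\delta_1}{\delta_2}-\lambda\left[\frac{w_1+w_2}{4}\binom11+\frac{w_1-w_2}{4h^2}\binom1{-1}\right].$$

Each entry in brackets is at most $(1+h^2)/2+1/4<1$. For $\lambda\le a^2$ the candidate is therefore positive, and so it is optimal. Thus $S(a^2)=\{1,2\}$, and the third parameter is selected only together with the other two.

The singular values of $J$ are $\sqrt2$, $a$ and $\sqrt2h$. For $S=\{1,2\}$ we have $\sigma_2(J_S)=\sqrt2h$ and $\|(I-P_S)J\|=a$. ∎

**Proof of Proposition 2.** There are finitely many cells, so the pattern is constant for small $\lambda$. By (A.1), $J\delta$ lies in the span of $J_S$. Since $\delta$ has a density, $|S|=k$ almost surely.

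Condition on $(\delta,w)$ and fix a pattern $(S,s)$ of size $k$. By (A.2), up to a null set, it is the final pattern exactly on the event

$$\mathcal E=\big\{s_i(\delta_S+A\delta_{S^c})_i>0\ \ (i\in S),\quad |(A^Tb)_j|<w_j\ \ (j\notin S)\big\}.$$

Choose an orthogonal matrix $O$ whose first column is $\delta_{S^c}/\|\delta_{S^c}\|$. Write $J_{S^c}O=[g,G]$, where $g$ is one column, and put

$$N=[J_S,g],\qquad x=J_S^{-1}g,\qquad u=J_S^{-T}b.$$

Then $A\delta_{S^c}=\|\delta_{S^c}\|x$ and $O^TA^Tb=(b^Tx,G^Tu)$. The matrix $G$ is standard Gaussian and independent of $N$. Hence $\mathbb P(\mathcal E\mid N)$ depends only on $x$ and $\|u\|$.

The kernel of $N$ is spanned by $(x,-1)$. Let $W$ be the restriction of $N^TN$ to $(\ker N)^\perp$. By rotational invariance, given $x$, it is a standard Wishart matrix of dimension $k$ with $k+1$ degrees of freedom. The vector $b'=N^Tu=(b,b^Tx)$ lies in this subspace and is determined by $x$, and

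$$\|u\|^2=b'^TW^{-1}b'.$$

Let $W'$ be the compression of $W$ to the orthogonal complement of $b'$. A principal block of a Wishart matrix is independent of its Schur complement [19, Theorem 3.2.10]. So, given $x$, the matrix $W'$ is independent of $\|u\|$. Conditioning on $\mathcal E$ therefore leaves the law of $\lambda_{\min}(W')$ unchanged. It is the law of $\lambda_{\min}(B^TB)$ for a standard Gaussian $(k+1)\times(k-1)$ matrix $B$. By interlacing,

$$\sigma_k(J_S)^2\le\lambda_{\min}(W)\le\lambda_{\min}(W').$$

Regress the first column of $B$ on the others, with coefficient vector $v$. The residual sum of squares is $\chi^2_3$, and $\|v\|^2$ is distributed as a ratio $\chi^2_{k-2}/\chi^2_4$ of independent variables. The test vector $(1,-v)$ gives $\lambda_{\min}(B^TB)=O_{\mathbb P}(1/k)$.

This bounding law is the same for all patterns, so the final support has $\sigma_k(J_S)=O_{\mathbb P}(k^{-1/2})$. Finally, $\mathbb P(\sigma_k\le\sqrt{2k}-\sqrt k-z)\le e^{-z^2/2}$ for $z>0$ [20]. ∎

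## Appendix E. Proof of Theorem 3

Let $V(w)$ be the minimum of (1.1) over the box. It is concave, being a minimum of affine functions of $w$. So, at almost every $w$, it has a second-order expansion along each coordinate, with finite derivatives $V_i$ and $V_{ii}\le0$. Using $\hat\beta$ as a trial point shows that $V_i=\lambda|\hat\beta_i|$.

Let $i\in S$ and $s_i=\operatorname{sgn}\hat\beta_i$, and let $v$ be supported in $S$. For small $h$, the point $\hat\beta+hv$ is feasible and has the same signs as $\hat\beta$. Stationarity in the coordinates $S$ gives

$$V(w+he_i)\le V(w)+h\lambda|\hat\beta_i|+h^2\big(\lambda s_iv_i+\tfrac12v^T\mathcal Iv\big)+o(h^2).$$

Hence $V_{ii}\le2\lambda s_iv_i+v^T\mathcal Iv$.

The matrix $\mathcal I_{SS}$ is positive semidefinite by minimality. A nonzero null vector would force some $V_{ii}=-\infty$, so the matrix is positive definite. Minimizing over $v$ gives

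$$-V_{ii}\ge\lambda^2\big((\mathcal I_{SS})^{-1}\big)_{ii}.$$

Along coordinate $i$, the function $-V_{ii}$ is the density of the absolutely continuous part of the positive measure $-dV_i$. Integrating that measure against $\rho_i$ by parts gives $\mathbb E[-V_{ii}]\le\mathbb E[\xi_iV_i]$. Summing over $i$,

$$\lambda^2\,\mathbb E\operatorname{tr}\big((\mathcal I_{SS})^{-1}\big)\le\lambda\,\mathbb E\big[\max_i|\xi_i|\,\|\hat\beta\|_1\big]\le\lambda Kp.\qquad∎$$

## Appendix F. Proof of Theorem 4

Write $\beta=\tau_nu$ with $\|u\|_1\le C$. Let $J_n+\Delta_n(u)$ be the Jacobian at $\bar\theta+\tau_nu$. By Assumption 3, $\Delta_n$ is Lipschitz with constant $O(\sqrt n\tau_n)$. Uniformly in $u$ and in Euclidean norm,

$$y-f(X;\bar\theta+\tau_nu)=\epsilon+\tau_nJ_n(\delta-u)+O(\sqrt n\tau_n^2).$$

After division by $n\tau_n$, stationarity reads

$$\Gamma(\delta-u)+e_n(u)\in\mu\,\partial\Big(\sum_jw_j|u_j|\Big),\qquad\mu=\lambda/(n\tau_n), \tag{F.1}$$

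where

$$e_n(u)=\frac{J_n^T\epsilon}{n\tau_n}+\frac{\Delta_n(u)^T\epsilon}{n\tau_n}+o(1).$$

The first term is $O_{\mathbb P}(1/(\sqrt n\tau_n))$. The second is $O_{\mathbb P}(n^{-1/2})$ for each $u$ and has Lipschitz constant $O_{\mathbb P}(1)$. A finite net then gives $\sup_u\|e_n(u)\|\to0$ in probability.

Consider the path of (2.1) with $J=\Gamma^{1/2}$ and no noise. Fix $(\delta,w)$ such that Lemma 2 holds and every $\delta_j$ is nonzero. We claim that, if the error term is small enough, every solution of (F.1) with $\|u\|_1\le C$ and any $\mu\ge0$ has a support that occurs on this path.

Otherwise, there is a sequence of solutions with errors tending to zero and a common support $S'$ that is not on the path. Pass to a subsequence along which $u$ converges and $\mu\to\mu_*\in[0,\infty]$.

- If $\mu_*=\infty$, then $S'$ is empty.
- If $\mu_*=0$, then $u\to\delta$, and $S'$ is the full set.
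- Otherwise, $u$ converges to the minimizer at $\mu_*$, and $S(\mu_*)\subseteq S'\subseteq E(\mu_*)$.

The empty and full sets occur at the two ends of the path, and Lemma 2 covers the third case. This contradiction proves the claim.

Finally, $\gamma$ is unchanged when $J$ is multiplied by a positive scalar. So $\gamma(S)$ computed from $J_n$ converges to its value for $\Gamma^{1/2}$, for each of the finitely many sets $S$. Dominated convergence over $(\delta,w)$ and Theorem 2 with $\lambda_0=0$ complete the proof. ∎

## References

1. Yoon, K., You, H., Wu, W.-Y., Lim, C.Y., Choi, J., et al.: Regularized nonlinear regression for simultaneously selecting and estimating key model parameters. arXiv:2104.11426 (2021)
2. Gutenkunst, R.N., et al.: Universally sloppy parameter sensitivities in systems biology models. PLoS Comput. Biol. 3, e189 (2007)
3. Tibshirani, R.: Regression shrinkage and selection via the lasso. J. R. Stat. Soc. B 58 (1996)
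4. Ramadan, A., et al.: Selecting sensitive parameter subsets in dynamical models with application to biomechanical system identification. J. Biomech. Eng. 140 (2018)
5. Gu, M., Eisenstat, S.C.: Efficient algorithms for computing a strong rank-revealing QR factorization. SIAM J. Sci. Comput. 17 (1996)
6. Damle, A., Glas, S., Townsend, A., Yu, A.: How to reveal the rank of a matrix? arXiv:2405.04330 (2024)
7. Pearce, K.J., Ipsen, I.C.F., Haider, M.A., Saibaba, A.K., Smith, R.C.: Robust parameter identifiability analysis via column subset selection. arXiv:2205.04203 (2022)
8. Mutný, M., Dereziński, M., Krause, A.: Convergence analysis of block coordinate algorithms with determinantal sampling. arXiv:1910.11561 (2019)
9. Gautier, G., Bardenet, R., Valko, M.: Zonotope hit-and-run for efficient sampling from projection DPPs. ICML (2017)
10. Zhao, P., Yu, B.: On model selection consistency of Lasso. J. Mach. Learn. Res. 7 (2006)
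11. Tibshirani, R.J.: The lasso problem and uniqueness. Electron. J. Stat. 7 (2013)
12. Meinshausen, N., Bühlmann, P.: Stability selection. J. R. Stat. Soc. B 72 (2010)
13. Li, Y., Singer, Y.: The well tempered Lasso. arXiv:1806.03190 (2018)
14. Zou, H., Hastie, T., Tibshirani, R.: On the "degrees of freedom" of the lasso. Ann. Stat. 35 (2007)
15. Kelner, J.A., Spielman, D.A.: A randomized polynomial-time simplex algorithm for linear programming. STOC (2006)
16. Bach, E., Black, A.E., Huiberts, S., Kafer, S.: Beyond smoothed analysis: analyzing the simplex method by the book. arXiv:2510.21613 (2025)
17. Spingarn, J.E., Rockafellar, R.T.: The generic nature of optimality conditions in nonlinear programming. Math. Oper. Res. 4 (1979)
18. Knight, K., Fu, W.: Asymptotics for lasso-type estimators. Ann. Stat. 28 (2000)
19. Muirhead, R.J.: Aspects of Multivariate Statistical Theory. Wiley (1982)
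20. Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. 1 (2001)
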